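\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\sS}{\mathcal S}
\newcommand{\sA}{\mathcal A}
\newcommand{\sX}{\mathcal X}
\newcommand{\sG}{\mathcal G}
\newcommand{\sT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\reset}{\mathrm{reset}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Autonomous Exploration via the Mutual Regret\\ of Goal-Reaching Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of the autonomous exploration problem of Lim and Auer up to logarithmic factors. In this problem a learner has to discover all states of an unknown, possibly infinite Markov decision process that are incrementally reachable in $L$ expected steps, and to find for each of them a policy that is optimal up to a factor $1+\eps$. We assign an agent to each goal, let the agents share their samples, and bound the sum of their regrets. This yields an algorithm that stops after $\tilde O(LSA/\eps^2)$ steps, where $A$ is the number of actions and $S$ the number of states incrementally reachable in $(1+\eps)L$ steps. The bound holds for all $\eps\in(0,1]$ and has no additive terms. Unlike earlier bounds of this order in $L$ and $\eps$, it involves no branching factor, no doubling of the radius, and no identifiability assumption. A matching lower bound shows moreover that $S$ cannot be replaced by the number of states within radius $L$.
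\end{abstract}

\section{Introduction}

A learner that has not yet been given a task can still use its time well by finding out which places it can reach, and how. Lim and Auer \cite{lim} formalized this as \emph{autonomous exploration}. The learner acts in a Markov decision process (MDP) without rewards and can return to its initial state at any time. As the state space may be infinite, it is only asked to master those states that can be reached in $L$ expected steps by way of states it has mastered before.

The cost of this has not been known. A lower bound of Cai et al.\ \cite{cai} says that about $L/\eps^2$ steps per relevant state-action pair are necessary for relative accuracy $\eps$, and this much is needed even for one difficult goal. All known algorithms have larger bounds in general. The question is therefore whether learning to reach \emph{all} goals, in a region that has to be discovered along the way, is essentially more expensive than learning to reach one. We show that it is not.

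\subsection{Goals as Agents}

Our starting point is the treatment of transfer by Tuynman and Ortner \cite{tuynman}. They study agents that have a common transition function but different tasks, and that pool their observations. It is hard to say how much a particular agent gains from this. However, the sum of all regrets, called \emph{mutual regret}, can be controlled: each step raises a pooled visit count, so that the uncertainty about a state-action pair is paid for only once, no matter by whom.

We apply this idea to a single learner, regarding each potential goal as an agent. An agent whose optimistic policy turns out to be too slow suffers regret. Hence a bound on the mutual regret limits the time lost on all unsuccessful attempts together.

\subsection{Related Work}

Let $S_L$ denote the number of states that are incrementally reachable in $L$ steps (cf.\ Definition~\ref{def:inc}). Write $S:=S_{(1+\eps)L}$, and let $\Gamma\le S$ be the branching factor of the transitions among these $S$ states. Up to logarithmic factors, the known bounds on the number of steps are as follows.

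\begin{center}
\begin{tabular}{llll}
\hline
 & main term & additive terms & remark\\
\hline
UcbExplore \cite{lim} & $L^3SA/\eps^3$ & none & weaker objective\\
DisCo \cite{disco} & $L^3S\Gamma A/\eps^2$ & quadratic in $S$ & finite MDPs\\
VALAE \cite{cai} & $LS_{2L}A/\eps^2$ & quadratic in $S_{2L}$ & finite MDPs\\
LAE \cite{lae} & $LS\Gamma A/\eps^2$ & quadratic in $S$ & \\
LAE \cite{lae} & $LS_LA/\eps^2$ & quadratic in $S_L$ & assumes identifiability\\
Theorem~\ref{thm:upper} & $LSA/\eps^2$ & none & \\
\hline
\end{tabular}
\end{center}

The number $S_{2L}$ can exceed $S$ by a factor exponential in $L$, as a long path that ends in a binary tree shows. The identifiability assumption of Chen et al.\ \cite{lae} rules out states whose distance is only slightly above $L$ at any stage of the discovery. The lower bound $\Omega(LS_LA/\eps^2)$ of \cite{cai} is thus matched only in special cases, and only for $\eps$ so small that the quadratic terms are negligible.

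Our algorithm proposes optimistic policies and then tests them. This scheme is due to \cite{lim}, and failed tests are counted by a regret argument in \cite{lim,cai,lae} as well. We also use three ideas from elsewhere. Variance-dependent bonuses that keep the Bellman operator monotone go back to \cite{mvp} and were used for goal-reaching in \cite{ebssp}. The observation that a value function depends on the samples of one state-action pair through a single number comes from work on generative models \cite{agarwal,li}. A union bound over the possible evolutions of the visit counts was introduced by Zhang et al.\ \cite{zhang}, whose guarantee for finite-horizon MDPs has recently been extended to several reward functions \cite{multi}. The argument of \cite{zhang} relies on having separate samples for each stage of the horizon, which we cannot afford. Finally, our random choice between two halves of the data is related in spirit to subsampling in adaptive data analysis \cite{blanc}.

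\subsection{Contributions and Outline}

We give a computationally efficient algorithm whose sample complexity is $\tilde O(LSA/\eps^2)$ in every MDP with countable state space. We also show that $\Omega(LSA/\eps^2)$ steps can be necessary even when $S_L=1$. In particular, the bound in terms of $S_L$ that holds under identifiability is impossible in general.

The main new tool is a lemma on the reuse of samples. It shows that if each planning step uses a randomly chosen half of the samples of each state-action pair, then all agents together overfit only by a polylogarithmic amount per pair on average.

Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:transfer} explains the difficulty in sharing samples between goals. The algorithm and the results are presented in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. Section~\ref{sec:open} lists some open questions. Full proofs are given in the appendices.

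\section{MDP Preliminaries}\label{sec:prelim}

\begin{defn}
An MDP with reset consists of a countable state space $\sS$, a set $\sA$ of $A\ge2$ actions, transition probabilities $p(\cdot\mid s,a)$, and an initial state $s_0$. There is a known action $\reset\in\sA$ that leads from each state to $s_0$.
\end{defn}

The learner knows $\sA$ and observes its current state. It knows neither $p$ nor $\sS$. By a \emph{pair} we mean some $x=(s,a)$ with $a\ne\reset$. For a bounded function $V$ on $\sS$, we write $p_xV$ and $\sigma_x^2(V)$ for its mean and variance under $p(\cdot\mid x)$.

\subsection{Incrementally Controllable States}

For a policy $\pi$, which may be randomized and depend on the history, let $T_\pi(s,g)$ be the expected number of steps to reach $g$ from $s$. A policy is \emph{restricted to} $X\subseteq\sS$ if it chooses $\reset$ in all states outside $X$. We set
\[
 V_{X,g}(s):=\inf\{T_\pi(s,g):\pi\text{ restricted to }X\},\qquad v(X,g):=V_{X,g}(s_0).
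\]
These values do not increase when $X$ grows, and $V_{X,g}\le 1+v(X,g)$. By the optimality equation for nonnegative costs \cite{puterman}, each $s\neq g$ has an action $a$, equal to $\reset$ if $s\notin X$, such that
\begin{equation}\label{eq:bellman}
 V_{X,g}(s)=1+\sum_{s'}p(s'\mid s,a)\,V_{X,g}(s').
\end{equation}

\begin{defn}\label{def:inc}
For $L\ge1$, the set $\sS_L$ of incrementally $L$-controllable states is the smallest set $X$ that contains $s_0$ and every state $g$ with $v(X,g)\le L$. Its size is denoted by $S_L$.
\end{defn}

This set is finite. Indeed, if $v(X,g)\le L$ for some $X$, then uniformly random actions lead to $g$ within $n=\lceil 4L\rceil$ steps with probability at least $A^{-n}/2$, and these probabilities sum to at most $n+1$. Adding one state at a time, we can therefore fix an enumeration $g_1=s_0,g_2,\ldots$ of $\sS_L$ with
\begin{equation}\label{eq:order}
 v(\{g_1,\ldots,g_{i-1}\},g_i)\le L\qquad\text{for } 2\le i\le S_L .
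\end{equation}

\subsection{The Learning Goal and Sample Complexity}

Given $L\ge1$, $\eps\in(0,1]$ and $\delta\in(0,1)$, the learner has to stop and return a set $K$ of states together with policies $(\pi_g)_{g\in K}$. With probability at least $1-\delta$ these must satisfy
\begin{equation}\label{eq:goal}
 \sS_L\subseteq K\qquad\text{and}\qquad T_{\pi_g}(s_0,g)\le(1+\eps)\,v(\sS_L,g)\quad\text{for all }g\in\sS_L .
\end{equation}
The \emph{sample complexity} is the number of steps taken, including resets. Objective \eqref{eq:goal} is the strongest of the three variants considered in \cite{lae}. The other two have $v(\sS_L,g)+\eps L$ or, as in \cite{lim}, $(1+\eps)L$ on the right-hand side.

\section{Transfer between Goals}\label{sec:transfer}

Consider one agent for each goal $g$, whose task is to get from $s_0$ to $g$ quickly. The agents take turns, and all of them plan with the pooled samples. If a pair has been sampled $N$ times, an agent visiting it suffers regret that decreases with $N$. As in \cite{tuynman}, summing over the agents turns this into a sum over the pooled counts, in which the number of agents does not appear.

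The analysis of \cite{tuynman} uses the $\ell_1$ confidence sets of UCRL2 \cite{jaksch}. These are valid for all value functions at once, at the price of an additional factor $S$ in the number of samples. A single fixed value function does not incur this factor. Our value functions are not fixed, however. They are computed from the samples, and so are the visit counts and the set of known states on which they depend. Giving each agent new samples would remove much of the dependence, but also the transfer.

We proceed differently. The samples of each pair are split into two streams. Whenever the agents plan, a new coin is tossed for each pair to decide which stream is used. Some pairs may still give misleading estimates. We show that the \emph{sum} over all pairs of the worst normalized error is nevertheless $\tilde O(SA)$, and this sum is all that the mutual regret depends on.

\section{Sample Complexity Bounds for Autonomous Exploration}\label{sec:main}

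\subsection{Optimistic Exploration with Shared Samples}

Algorithm~1 maintains a set $K$ of known states. The successor states observed for a pair $x$ are written alternately into streams $0$ and $1$ of $x$. Let $N(x)$ be the largest number in $\{0,1,2,4,8,\ldots\}$ such that both streams have at least $N(x)$ entries.

A \emph{goal} is either a state or the symbol $\bot$, which is never reached and stands in for all states that have been observed at most once. A \emph{scale} is one of the numbers $B=2^{-j}L\ge1$ with $j=0,1,\ldots$, so that there are at most $L$ scales. For scale $B$ we set
\begin{equation}\label{eq:theta}
 H:=\lceil 100B/\eps\rceil,\qquad \theta:=\frac1{2H},\qquad\text{so that}\qquad \frac{\eps}{202}\le\theta B\le\frac{\eps}{200}.
\end{equation}
Values are kept on the grid $\{0,\theta,2\theta,\ldots,\lceil B\rceil+1\}\subseteq[0,3B]$. We write $\langle r\rangle$ for the largest grid point not exceeding $\max\{r,0\}$.

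\paragraph{Planning.}
Fix a goal $g$, a scale $B$, and a \emph{selection} $u$ of one stream $u_x\in\{0,1\}$ for each pair $x$. Let $\hat p_xV$ and $\hat\sigma_x^2(V)$ be the mean and variance of $V$ under the empirical distribution of the first $N(x)$ entries of stream $u_x$. For $V:\sS\to[0,3B]$ define
\begin{equation}\label{eq:Q}
 Q_x(V):=\Big\langle 1+\hat p_xV-\theta\hat\sigma_x^2(V)-\frac{\iota_x}{\theta N(x)}\Big\rangle,
 \qquad \iota_x:=3\ln\frac{240\,|K|^4AL\,N(x)}{\delta},
\end{equation}
with $Q_x(V):=0$ if $N(x)=0$. Further let $Q_{(s,\reset)}(V):=\langle1+V(s_0)\rangle$. All actions are \emph{allowed} in $K$, while only $\reset$ is allowed outside $K$. The operator $\sT$ is given by
\[
 (\sT V)(g):=0,\qquad (\sT V)(s):=\min_{a\text{ allowed in }s}Q_{(s,a)}(V)\quad\text{for }s\ne g .
\]
Iterating $\sT$ from the zero function leads to a fixed point $V$ (Lemma~\ref{lem:plan}), the \emph{optimistic value} of agent $g$. Its \emph{greedy policy} picks a minimizing action, preferring $\reset$ in case of a tie.

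\paragraph{Testing.}
In a \emph{trip}, the agent follows its greedy policy from $s_0$ until it reaches $g$ or has made $H$ steps. The $j$-th step of a trip is charged the \emph{cost} $1+j/H$. This surcharge on long trips makes the test reliable even if travel times have large variance. Each trip, complete or not, is followed by a reset, which is not charged.

\begin{figure}[t]
\hrule\smallskip
\noindent\textbf{Algorithm 1} Autonomous exploration with shared samples
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $L,\eps,\delta$. \quad\textbf{Initialization:} $K:=\{s_0\}$, and $\pi_{s_0}$ always resets.

\smallskip
\noindent\textbf{Episode $k=1,2,\ldots$, for a given list of goals and a scale $B$:}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Draw a new uniformly random selection $u$ and compute the optimistic value of each listed goal. If none has $V(s_0)\le B$, the episode is \emph{idle} and ends.
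\item Otherwise pick a listed goal $g$ with $V(s_0)\le B$. Let $\pi$ be its greedy policy, and set
\[
 \ell_k:=\max\{V(s_0),B/2\},\qquad \lambda_k:=\big\lceil3232\,\eps^{-2}\ln(10k^2/\delta)\big\rceil .
\]
\item Make trips with $\pi$ and record the samples. After each step check, in this order:\\
 $\rhd$ if the total cost $C_k$ of the episode exceeds $(1+\eps/2)\lambda_k\ell_k$, the episode \emph{fails};\\
 $\rhd$ if $\lambda_k$ trips are complete, it \emph{succeeds};\\
 $\rhd$ if some $N(x)$ has changed, it is \emph{interrupted}.
\item On success, add $g$ to $K$ and let $\pi_g$ be the policy that at each step resets with probability $1/H$ and follows $\pi$ otherwise.
\end{enumerate}
\noindent\textbf{Discovery:} Run episodes with $B=L$ until one is idle. The list consists of $\bot$ and all states outside $K$ that occur at least twice among the recorded samples.

\smallskip
\noindent\textbf{Refinement:} For each $g\in K\setminus\{s_0\}$, run episodes with the list $\{g\}$, starting at the smallest scale and doubling the scale after each idle episode. Turn to the next $g$ after a success or when no scale is left.

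\smallskip
\noindent\textbf{Return} $K$ and $(\pi_g)_{g\in K}$.
\smallskip\hrule
\end{figure}

\paragraph{Regret.}
In a non-idle episode $k$ the agent hopes for a total cost of about $\lambda_k\ell_k$. We measure by how much it misses this target, up to a small relative tolerance, and sum over the episodes of all agents to obtain the mutual regret:
\[
 \Delta_k:=\max\big\{0,\ (1-\tfrac\eps8)\,C_k-(1+\tfrac\eps8)\,\lambda_k\ell_k\big\},\qquad R^{\rm m}:=\sum_k\Delta_k .
\]
Since $(1+\frac\eps8)/(1+\frac\eps2)\le1-\frac\eps4$, we have
\begin{equation}\label{eq:fail}
 C_k\le 8\Delta_k/\eps\qquad\text{for each failed episode }k .
\end{equation}

\subsection{Upper and Lower Bounds}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that the following holds for every MDP with reset and all $L\ge1$, $\eps\in(0,1]$, $\delta\in(0,1)$. Let $S=S_{(1+\eps)L}$. With probability at least $1-\delta$, Algorithm~1 stops after at most
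\[
 c\,\frac{LSA}{\eps^2}\,\ln^4\!\Big(\frac{2SAL}{\eps\delta}\Big)
\]
steps, and its output satisfies \eqref{eq:goal}. Moreover, $K\subseteq\sS_{(1+\eps)L}$ and $T_{\pi_g}(s_0,g)\le(1+\eps)L$ for all $g\in K$.
\end{theorem}

The algorithm does not need to know $S$. The proof in Appendix~\ref{app:upper} shows that $R^{\rm m}=\tilde O(LSA/\eps)$, so that by \eqref{eq:fail} the failed episodes take $\tilde O(LSA/\eps^2)$ steps. There are only $\tilde O(SA)$ other episodes, each of length $\tilde O(L/\eps^2)$.

The next result holds already for the weakest of the three objectives.

\begin{theorem}\label{thm:lower}
Let $n\ge15$, $A\ge3$, $L\ge\max\{8,4\lceil\log_{A-1}n\rceil\}$ and $0<\eps\le1/40$. Consider an algorithm that in every MDP with reset and $A$ actions, with probability at least $7/8$, stops and returns for each $g\in\sS_L$ a policy with $T_{\pi_g}(s_0,g)\le(1+\eps)L$. Then there is such an MDP with at most $n$ states and $\sS_L=\{s_0\}$ in which the algorithm takes more than
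\[
 10^{-6}\,\frac{LnA}{\eps^2}
\]
steps with probability at least $1/2$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. It uses a tree with one good action, as in \cite{domingues,cai}. The new element is a gate in front of the tree, which the learner cannot recognize as open or closed.

\begin{corollary}
For parameters as in Theorem~\ref{thm:lower} and $\delta=1/8$, the minimax sample complexity of autonomous exploration over all MDPs with $S_{(1+\eps)L}\le n$ is $\tilde\Theta(LnA/\eps^2)$, for each of the three objectives. No algorithm has sample complexity polynomial in $S_L$, $A$, $L$ and $1/\eps$ in all MDPs.
\end{corollary}

The second claim follows by taking $n$ exponential in $L$ in Theorem~\ref{thm:lower}.

\section{Discussion}\label{sec:disc}

The lower bound rests on a single difficult goal, while the upper bound covers all goals as well as their discovery. In the worst case, the additional goals therefore cost at most logarithmic factors. As in \cite{tuynman}, this is a statement about all agents together. One agent may fail many times, and the analysis only shows that the others then profit from its samples.

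Previously, the only bound that was linear in $S$ for all $\eps$ was that of UcbExplore. Theorem~\ref{thm:upper} improves it by a factor of $L^2/\eps$, and for a stronger objective. Compared with LAE, it removes the factor $\Gamma$ and the quadratic terms. The latter dominate unless $\eps$ is small in relation to the size of the explored region.

The returned policies are stationary and restricted to $K$, but they reset with a small probability at each step. This protects against loops that are entered too rarely to be noticed. UcbExplore uses non-stationary policies with restarts, whereas the policies of \cite{disco,cai,lae} are deterministic and stationary. Our constants have not been optimized, and we have not run experiments.

\section{Open Questions and Future Work}\label{sec:open}

One question is whether the bound of Theorem~\ref{thm:upper} can be attained with deterministic stationary policies. Another is the correct power of the logarithm.

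Lemma~\ref{lem:reuse} on the reuse of samples does not refer to MDPs. It may be useful whenever many fixed-point problems are solved from the same adaptively collected data. We do not know whether the random selection is necessary, or whether planning with all samples has the same guarantee.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We may assume that both streams of each pair $x$ are drawn in advance as infinite independent sequences from $p(\cdot\mid x)$, and that visits to $x$ reveal their entries alternately. The proof uses six events $\mathcal E_1,\ldots,\mathcal E_6$, each of probability at least $1-\delta/6$. We repeatedly apply
\begin{equation}\label{eq:elem}
 e^{r-r^2}\le1+r\quad(r\ge-\tfrac12),\qquad\qquad e^r\le1+r+r^2\quad(|r|\le1).
\end{equation}

\subsection{Planning and Optimism}

For a pair $x$ and a grid point $q$, let $\sT^{x,q}$ be the operator obtained from $\sT$ by replacing $Q_x$ with the constant $q$. This operator does not involve the samples of $x$.

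\begin{lemma}\label{lem:plan}
The iterations of $\sT$ and $\sT^{x,q}$ from zero reach fixed points $V$ and $V^{x,q}$ after finitely many steps, and the following holds.
\begin{enumerate}
\item[(a)] If $V':\sS\to[0,3B]$ satisfies $\sT V'\le V'$, then $V\le V'$. The same holds for $\sT^{x,q}$ and $V^{x,q}$.
\item[(b)] For $q=Q_x(V)$ we have $V^{x,q}=V$.
\item[(c)] Suppose that $V(s_0)\le B$. Then $V\le2B$. If the greedy action in $s\neq g$ is $\reset$, then $V(s)=1+V(s_0)$. If it forms a pair $x$ with $N(x)\ge1$, then
\[
 V(s)\ge1-\theta+\hat p_xV-\theta\hat\sigma_x^2(V)-\frac{\iota_x}{\theta N(x)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $z$ has empirical probability $\hat p_x(z)$, the derivative of $\hat p_xV-\theta\hat\sigma_x^2(V)$ with respect to $V(z)$ is
\begin{equation}\label{eq:deriv}
 \hat p_x(z)\big(1-2\theta(V(z)-\hat p_xV)\big)\in[0,2\hat p_x(z)],
\end{equation}
because $6\theta B\le1$. Hence both operators are monotone and their iterates from zero increase. The iterates take values in a finite grid and are constant outside $K\cup\{g\}$. Thus they stop changing after $O(|K|L^2/\eps)$ iterations. Claim (a) follows by induction over the iterates.

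For (b), $V$ is a fixed point of $\sT^{x,q}$, so $V^{x,q}\le V$ by (a). Then $Q_x(V^{x,q})\le q$ by monotonicity. Hence $\sT V^{x,q}\le\sT^{x,q}V^{x,q}=V^{x,q}$, and (a) gives $V\le V^{x,q}$.

For (c), the number $1+V(s_0)\le2B$ is a grid point and therefore equals $Q_{(s,\reset)}(V)$. A pair $x$ is greedy only if $Q_x(V)$ is strictly smaller. In that case $Q_x(V)$ is not the largest grid point, so the rounding in \eqref{eq:Q} loses at most $\theta$.
\end{proof}

We call $(X,g)$ a \emph{benchmark} if it is $(\{g_1,\ldots,g_{i-1}\},g_i)$ as in \eqref{eq:order}, or if $X=\sS_L$ and $g\in\sS_L$. The benchmarks do not depend on the samples.

\begin{lemma}\label{lem:opt}
There is an event $\mathcal E_1$ of probability at least $1-\delta/6$ on which the following holds in each episode, for each benchmark with $X\subseteq K$ and $v(X,g)\le B$. The optimistic value of $g$ satisfies $V(s_0)\le v(X,g)$. If $g\notin K$ and $g$ occurs at most once among the recorded samples, so does the optimistic value of $\bot$.
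\end{lemma}

\begin{proof}
Fix a benchmark and a scale $B\ge v(X,g)$, so that $V^*:=V_{X,g}$ has values in $[0,2B]$. Fix also a pair $x$ with state in $X$, and let $z_1,\ldots,z_N$ be the first entries of one of its streams. Writing $d_i:=V^*(z_i)-p_xV^*$ and $\bar d$ for the average of the $d_i$, we have
\[
 \hat p_xV^*-\theta\hat\sigma_x^2(V^*)=p_xV^*+\frac1N\sum_i(d_i-\theta d_i^2)+\theta\bar d^{\,2}.
\]
By \eqref{eq:elem}, $\E\exp(\theta d_i-\theta^2d_i^2)\le1$. Hence for $y>0$ the middle term exceeds $y/(\theta N)$ with probability at most $e^{-y}$. By Hoeffding's inequality, $\bar d^{\,2}>2B^2y/N$ has probability at most $2e^{-y}$. As $2\theta^2B^2\le1$, with probability at least $1-3e^{-y}$,
\begin{equation}\label{eq:optconc}
 \hat p_xV^*-\theta\hat\sigma_x^2(V^*)\le p_xV^*+\frac{2y}{\theta N}.
\end{equation}
For each $n\ge1$, we apply this with $y=\ln(240n^4ALN/\delta)$ to the at most $2n$ benchmarks with $|X|\le n$. Each involves at most $nA$ pairs, two streams, at most $L$ scales, and $N=1,2,4,\ldots$ The total error probability is at most $\sum_n\delta/(10n^2)\le\delta/6$. This defines $\mathcal E_1$.

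In a given episode take $n=|K|$, so that $\iota_x=3y$. Then \eqref{eq:optconc} gives $Q_x(V^*)\le1+p_xV^*$, which also holds if $N(x)=0$. Together with \eqref{eq:bellman} this shows $\sT V^*\le V^*$, and Lemma~\ref{lem:plan}(a) yields the first claim.

For the second claim, let $V'$ agree with $V^*$ except that $V'(g):=1+v(X,g)\le 2B$. By \eqref{eq:deriv}, replacing $V^*$ with $V'$ raises the left-hand side of \eqref{eq:optconc} by at most $4B/N\le y/(\theta N)$. Hence still $Q_x(V')\le1+p_xV^*$. Further, $Q_{(g,\reset)}(V')\le V'(g)$. Thus $\sT V'\le V'$ holds for the operator of $\bot$, and we conclude as before.
\end{proof}

\subsection{Tests and Correctness}

Set $y_k:=\ln(10k^2/\delta)$, so that $\sum_ke^{-y_k}\le\delta/6$. In a non-idle episode $B/2\le\ell_k\le B$, and \eqref{eq:theta} gives
\begin{equation}\label{eq:lambda}
 y_k/\theta\le\eps\lambda_k\ell_k/8 .
\end{equation}

\begin{lemma}\label{lem:test}
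There is an event $\mathcal E_2$ of probability at least $1-\delta/6$ on which each successful episode $k$ yields a policy with $T_{\pi_g}(s_0,g)\le(1+\eps)\ell_k$.
\end{lemma}

\begin{proof}
An episode with goal $\bot$ cannot succeed, since each complete trip costs at least $H$. For any other goal, condition on the history up to the first trip. Let $\tau$ be the hitting time of $g$ under the greedy policy, $\tau':=\min\{\tau,H\}$, and $\mu:=\E\tau'$.

A complete trip costs at least $\tau'+\theta\tau'^2$, and $\theta\tau'\le1/2$. By \eqref{eq:elem}, its cost $C$ satisfies $\E e^{-\theta C}\le1-\theta\mu\le e^{-\theta\mu}$. Suppose that $\mu>(1+3\eps/4)\ell_k$. Then $\lambda_k$ independent trips cost at most $(1+\eps/2)\lambda_k\ell_k$ with probability at most $\exp(-\theta\eps\lambda_k\ell_k/4)\le e^{-y_k}$. Interruptions can only prevent success. So with probability at least $1-\delta/6$, all successful episodes have $\mu\le(1+3\eps/4)\ell_k$.

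The random resets of $\pi_g$ cut its run into independent attempts. An attempt reaches $g$ with probability $P=\E(1-1/H)^\tau\ge1-\mu/H$, and its expected length is $H(1-P)\le\mu$. As $\mu/H\le\eps/50$, Wald's identity gives
\[
 T_{\pi_g}(s_0,g)\le\frac{\mu}{1-\mu/H}\le\frac{1+3\eps/4}{1-\eps/50}\,\ell_k\le(1+\eps)\ell_k .\qedhere
\]
\end{proof}

Assume $\mathcal E_1\cap\mathcal E_2$. Each $\pi_g$ is restricted to the set $K$ of its episode, and $\ell_k\le L$. By Lemma~\ref{lem:test} and induction, $K\subseteq\sS_{(1+\eps)L}$ at all times, and $T_{\pi_g}(s_0,g)\le(1+\eps)L$ for all $g\in K$.

As long as $\sS_L\not\subseteq K$, apply Lemma~\ref{lem:opt} to the first $g_i\notin K$ in \eqref{eq:order}. It shows that $g_i$ or $\bot$ is a listed goal with $V(s_0)\le L$. Hence $\sS_L\subseteq K$ when discovery ends.

Now consider the refinement for $g\in\sS_L\setminus\{s_0\}$, and let $v^*:=v(\sS_L,g)\in[1,L]$. By Lemma~\ref{lem:opt}, no episode with $B\ge v^*$ is idle. So the refinement for $g$ can only end with a success. At that time $B/2<v^*$, because either scale $B/2$ had an idle episode or $B<2$. Also $V(s_0)\le v^*$, by Lemma~\ref{lem:opt} if $v^*\le B$, and by $V(s_0)\le B$ otherwise. Thus $\ell_k\le v^*$, and Lemma~\ref{lem:test} gives \eqref{eq:goal}. It remains to bound the number of steps.

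\subsection{The Regret of a Single Episode}

Consider a non-idle episode with optimistic value $V$, and let $t$ range over the steps of its trips. Write $s_t$ and $s_t'$ for the states before and after step $t$. Let $p_t$ be the transition distribution of this step and $\sigma_t^2$ the variance of $V$ under it. Define
\[
 b_t:=\max\big\{0,\ 1-\theta-3\theta\sigma_t^2+p_tV-V(s_t)\big\}.
\]

\begin{lemma}\label{lem:episode}
There is an event $\mathcal E_3$ of probability at least $1-\delta/6$ on which $\Delta_k\le2\sum_tb_t$ for each non-idle episode $k$.
\end{lemma}

\begin{proof}
Let $\Phi:=V-5\theta V^2$. The map $r\mapsto r-5\theta r^2$ is increasing and $1$-Lipschitz on $[0,2B]$. Hence $0\le\Phi\le V$, and $\Phi$ has variance at most $\sigma_t^2$ under $p_t$. Further,
\[
 \Phi(s_t)-p_t\Phi=\big(V(s_t)-p_tV\big)\big(1-5\theta(V(s_t)+p_tV)\big)+5\theta\sigma_t^2 .
\]
The first factor is at least $1-\theta-3\theta\sigma_t^2-b_t$, and the second lies in $[1-20\theta B,1]$. Therefore
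\begin{equation}\label{eq:drift}
 \Phi(s_t)-p_t\Phi\ge1-21\theta B+2\theta\sigma_t^2-b_t .
\end{equation}

Let $c_t\in[1,2]$ be the cost of step $t$. Within a trip the costs grow by $1/H=2\theta$ per step. Summation by parts over each of the at most $\lambda_k$ trips gives
\begin{equation}\label{eq:tele}
 \sum_tc_t\big(\Phi(s_t)-\Phi(s_t')\big)\le\lambda_k\Phi(s_0)+2\theta\sum_t\Phi(s_t)\le\lambda_k\ell_k+4\theta B\,C_k .
\end{equation}

The variables $\xi_t:=c_t(\Phi(s_t')-p_t\Phi)$ are martingale differences with $|\theta\xi_t|\le1$ and conditional variance at most $2c_t\sigma_t^2$. By \eqref{eq:elem}, $\exp\big(\sum_t(\theta\xi_t-2\theta^2c_t\sigma_t^2)\big)$ is a supermartingale. We stop it at the end of the episode and obtain, with probability at least $1-e^{-y_k}$,
\begin{equation}\label{eq:mart}
 \sum_t\xi_t\le2\theta\sum_tc_t\sigma_t^2+y_k/\theta .
\end{equation}

Now multiply \eqref{eq:drift} by $c_t$, sum over $t$, and bound the left-hand side by adding \eqref{eq:tele} and \eqref{eq:mart}. The variance terms cancel, leaving
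\[
 (1-25\theta B)\,C_k\le\lambda_k\ell_k+y_k/\theta+2\sum_tb_t .
\]
The claim follows from $25\theta B\le\eps/8$ and \eqref{eq:lambda}.
\end{proof}

\subsection{Reusing Samples}

Let $\sX$ be a set of size $m$, let $U$ be uniform on $\{0,1\}^\sX$, and let $\gamma\in(0,1/2]$. The \emph{upper $\gamma$-quantile} of a function $D$ on $\{0,1\}^\sX$ is the largest number $Y$ with $\Pr(D(U)\ge Y)\ge\gamma$. It is monotone in $D$ and satisfies $\Pr(D(U)>Y)<\gamma$.

\begin{lemma}\label{lem:reuse}
Let $Z_{x,i}$ for $x\in\sX$, $i\in\{0,1\}$ be independent random variables. For all $x$, $i$ and $u\in\{0,1\}^\sX$, let $D_{x,i}(u)\ge0$ be a function of $Z_{x,i}$ and $(Z_{x',u_{x'}})_{x'\ne x}$ that does not depend on the bit $u_x$. Assume that
\[
 \E\big[e^{D_{x,i}(u)}\,\big|\,\text{all variables except }Z_{x,i}\big]\le M .
\]
Let $Y_{x,i}$ be the upper $\gamma$-quantile of $u\mapsto D_{x,i}(u)$, which is a function of the variables $Z$. Then for each $z>0$, with probability at least $1-e^{-z}$,
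\[
 \sum_{x,i}Y_{x,i}\le2m\ln(2/\gamma)+4m\ln M+32\,z\ln(1/\gamma).
\]
\end{lemma}

The point of the lemma is that $z$ is not multiplied by $m$, although the $Y_{x,i}$ are dependent.

\begin{proof}
Let $\rho:=1/(8\ln(1/\gamma))$. Let $W\subseteq\sX$ contain each element independently with probability $\rho$, and let $w$ be uniform on $\{0,1\}^W$.

\emph{Step 1.} We claim that for each $\mathcal U\subseteq\{0,1\}^\sX$ with $\Pr(U\in\mathcal U)\ge\gamma$,
\begin{equation}\label{eq:restrict}
 \Pr\nolimits_{W,w}\Big(\Pr(U\in\mathcal U\mid U_W=w)\ge\gamma/2\Big)\ge\tfrac12 .
\end{equation}
Let $U'$ be uniform on $\mathcal U$. Its entropy satisfies $\mathrm{Ent}(U')\ge m\ln2-\ln(1/\gamma)$. Order $\sX$ arbitrarily. As in the proof of Shearer's inequality, the chain rule gives $\mathrm{Ent}(U'_W)\ge\sum_{x\in W}\mathrm{Ent}(U'_x\mid U'_{<x})$ for each fixed $W$, and the right-hand side has expectation $\rho\,\mathrm{Ent}(U')$. So the relative entropy of $U'_W$ with respect to $U_W$ has expectation at most $\rho\ln(1/\gamma)=1/8$. By the inequalities of Pinsker and Jensen, their total variation distance has expectation at most $1/4$.

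The set of those $w$ at which the density of $U'_W$ with respect to $U_W$ is below $1/2$ has uniform measure at most twice this distance. Finally, $\Pr(U\in\mathcal U\mid U_W=w)$ equals this density times $\Pr(U\in\mathcal U)$. This proves \eqref{eq:restrict}.

\emph{Step 2.} For fixed $(W,w)$ define
\[
 G:=\prod_{x\in W}\frac{G_x}{M},\qquad G_x:=\E_U\big[\exp D_{x,1-w_x}(U)\,\big|\,U_W=w\big]\ge1 .
\]
Consider the unselected variables $Z_{x,1-w_x}$ for $x\in W$. Among these, $G_x$ depends only on the one with index $x$. Conditionally on all remaining variables, the $G_x$ are therefore independent with means at most $M$. Hence $\E_ZG\le1$. By Jensen's inequality $\E_Z\exp(\E_{W,w}\ln G)\le1$, so that with probability at least $1-e^{-z}$ over $Z$,
\begin{equation}\label{eq:Gup}
 \E_{W,w}\ln G\le z .
\end{equation}

\emph{Step 3.} Fix the variables $Z$ as well as $x$ and $i$. The set $\mathcal U=\{u:D_{x,i}(u)\ge Y_{x,i}\}$ has measure at least $\gamma$ and does not depend on coordinate $x$. Thus the event in \eqref{eq:restrict} is independent of the event $\{x\in W,\ w_x=1-i\}$, which has probability $\rho/2$. When both occur, $\ln G_x\ge Y_{x,i}-\ln(2/\gamma)$. Since always $\ln G_x\ge0$, we get
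\[
 \E_{W,w}\ln G\ge\frac\rho4\sum_{x,i}\big(Y_{x,i}-\ln(2/\gamma)\big)-\rho m\ln M .
\]
Combining this with \eqref{eq:Gup} proves the lemma.
\end{proof}

\subsection{Summing over All Agents}

Let $\sX$ be the set of the $m=S(A-1)$ pairs with state in $\sS_{(1+\eps)L}$, and let $Z_{x,i}$ be stream $i$ of pair $x$. Fix an integer $T\ge LSA/\eps^2$ and put $\Lambda:=\ln(2T/\delta)$. We analyze the run up to step $T$. All constants hidden in $O(\cdot)$ are absolute.

\paragraph{Finitely many goals.}
Let $\kappa:=\delta/(6m^2T^2)$. Let $\sG$ consist of $\bot$, the states of $\sS_{(1+\eps)L}$, and all $g$ with $p(g\mid x)\ge\kappa$ for some $x\in\sX$. Then $|\sG|\le1+S+m/\kappa$. Two given samples of pairs in $\sX$ are equal to the same state outside $\sG$ with probability at most $\kappa$. So there is an event $\mathcal E_4$ of probability at least $1-\delta/6$ on which no state outside $\sG$ occurs twice among the first $T$ samples of all these pairs. On $\mathcal E_2\cap\mathcal E_4$, all goals listed up to step $T$ belong to $\sG$.

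\paragraph{Few evolutions of the counts.}
A \emph{configuration} $(K,N)$ consists of a set $K$ with $s_0\in K\subseteq\sS_{(1+\eps)L}$ and of numbers $N(x)\in\{0,1,2,4,\ldots\}$ with $N(x)\le T$ for $x\in\sX$. A \emph{chain} is a sequence that leads from the smallest to the largest configuration, where each move adds one state to $K$ or raises one $N(x)$ to its next value. A chain has
\[
 J\le S+m(1+\log_2T)=O(m\Lambda)
\]
moves, and there are at most $(S+m)^J$ chains. On $\mathcal E_2$, the configurations of the run up to step $T$ all lie on one chain.

\paragraph{Estimation errors.}
Fix a configuration, a selection $u$, a pair $x\in\sX$ and $i\in\{0,1\}$. For a goal in $\sG$, a scale and a grid point $q$, consider the function $V^{x,q}$ of Lemma~\ref{lem:plan}. It is determined by the streams $Z_{x',u_{x'}}$ with $x'\ne x$. Let $z_1,z_2,\ldots$ be the entries of $Z_{x,i}$, put $d_j:=V^{x,q}(z_j)-p_xV^{x,q}$, and define the \emph{error}
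\begin{equation}\label{eq:err}
 \mathrm{err}:=\sum_{j\le N(x)}\big(\theta^2d_j^2-\theta d_j\big)-3N(x)\,\theta^2\sigma_x^2(V^{x,q}).
\end{equation}
For $|r|\le1/4$, \eqref{eq:elem} implies $e^{r^2-r}\le1-r+3r^2$. Taking $r=\theta d_j$ shows that $e^{\mathrm{err}}$ has expectation at most $1$ given all streams other than $Z_{x,i}$.

Let $D^{K,N}_{x,i}(u)$ be the maximum of $0$ and these errors over all goals in $\sG$, scales and grid points, and let $Y^{K,N}_{x,i}$ be its upper $\gamma$-quantile for $\gamma:=\delta/(36mT)$. For a fixed chain, let $D_{x,i}(u)$ be the maximum of $D^{K,N}_{x,i}(u)$ over its configurations. The corresponding quantiles satisfy $Y_{x,i}\ge Y_{x,i}^{K,N}$ for all these configurations.

Bounding the maximum of exponentials by their sum, we see that the $D_{x,i}$ satisfy the assumptions of Lemma~\ref{lem:reuse} with $M=O(J\,|\sG|\,L^3/\eps)$, that is, $\ln M=O(\Lambda)$. We apply the lemma to each chain with $z=J\ln(S+m)+\ln(6/\delta)=O(m\Lambda^2)$. This gives an event $\mathcal E_5$ of probability at least $1-\delta/6$ on which, for every chain,
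\begin{equation}\label{eq:sumY}
 \sum_{x,i}Y_{x,i}=O(m\Lambda^3).
\end{equation}

The selection $u$ of an episode is independent of the streams and of the earlier selections, which determine the current $(K,N)$ and the numbers $Y^{K,N}_{x,i}$. So if $(K,N)$ is a configuration, then with conditional probability at least $1-2m\gamma$,
\begin{equation}\label{eq:sel}
 D^{K,N}_{x,i}(u)\le Y^{K,N}_{x,i}\qquad\text{for all }x\in\sX,\ i\in\{0,1\}.
\end{equation}
Let $\mathcal E_6$ be the event that \eqref{eq:sel} holds in each of the first $3T$ episodes in which $(K,N)$ is a configuration. Its probability is at least $1-\delta/6$. On $\mathcal E_2$ there are at most $1+SL\le2T$ idle episodes, so $\mathcal E_6$ covers all episodes that contain one of the first $T$ steps.

\paragraph{The mutual regret.}
Assume all six events, and let the $Y_{x,i}$ refer to a chain containing the run up to step $T$. Consider a step $t$ of a trip. If its action is $\reset$, then $b_t=0$ by Lemma~\ref{lem:plan}(c). If it uses a pair $x$ with $N(x)=0$, then $b_t\le1+2B\le3L$.

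Otherwise, the optimistic value $V$ of the episode equals $V^{x,q}$ for some $q$ by Lemma~\ref{lem:plan}(b). By \eqref{eq:sel}, its error on the selected stream is at most $Y_x:=Y_{x,0}+Y_{x,1}$. The empirical variance is at most the average of the $d_j^2$, so \eqref{eq:err} gives
\[
 \hat p_xV-\theta\hat\sigma_x^2(V)\ge p_xV+\frac1{N(x)}\sum_{j\le N(x)}(d_j-\theta d_j^2)\ge p_xV-3\theta\sigma_x^2(V)-\frac{Y_x}{\theta N(x)} .
\]
With Lemma~\ref{lem:plan}(c) and \eqref{eq:theta} we conclude that
\[
 b_t\le\frac{\iota_x+Y_x}{\theta N(x)}\le\frac{202L}{\eps}\cdot\frac{O(\Lambda)+Y_x}{N(x)} .
\]

This bound does not depend on the acting agent. Episodes end when some $N(x)$ changes. Hence all agents together use $x$ at most twice with $N(x)=0$, and at most $2N$ times with $N(x)=N$, for each of the $O(\Lambda)$ positive values $N$. By Lemma~\ref{lem:episode} and \eqref{eq:sumY}, the episodes completed by step $T$ have mutual regret
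\begin{equation}\label{eq:mutual}
 \sum_k\Delta_k\le2\sum_tb_t=O\Big(Lm+\frac{L\Lambda}{\eps}\sum_{x\in\sX}(\Lambda+Y_x)\Big)=O\Big(\frac{LSA\Lambda^4}{\eps}\Big).
\end{equation}

\paragraph{The number of steps.}
Including resets, episode $k$ has at most $2C_k$ steps, and $C_k\le\frac32\lambda_kL+2=O(L\Lambda/\eps^2)$. Up to step $T$ there are at most $2S$ successful episodes, at most $J$ interrupted ones, and at most one unfinished one. By \eqref{eq:fail} and \eqref{eq:mutual}, the failed episodes have total cost $O(LSA\Lambda^4/\eps^2)$. Thus, if the algorithm makes at least $T$ steps, then
\[
 T\le c'\,\frac{LSA}{\eps^2}\,\ln^4\frac{2T}{\delta}
\]
for an absolute constant $c'$. Now let $T$ be the integer part of the bound in Theorem~\ref{thm:upper}. Then $\ln(2T/\delta)=O\big((1+\ln c)\ln\frac{2SAL}{\eps\delta}\big)$, so the inequality is false for a sufficiently large absolute constant $c$. As the number of idle episodes is finite, the algorithm stops after fewer than $T$ steps. \qed

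\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The MDPs.}
We describe the actions other than $\reset$. In $s_0$, each of them leads to $s_1$ and to $s_2$ with probability $\nu:=1/(L-1)$ each, and stays in $s_0$ otherwise. In $s_1$, each leads to $s_2$.

The state $s_2$ is the root of a tree with deterministic transitions and at most $A-1$ children per node. It has $n':=\lfloor n/3\rfloor-1$ leaves, all at depth $h:=\lceil\log_{A-1}n'\rceil\le L/4$. Placing $\lceil n'/(A-1)^j\rceil$ nodes at height $j$ requires at most $2n'+h\le3n'$ nodes. There is one further state $g$, which only $\reset$ leaves, so that there are at most $n$ states.

We call the pairs at the leaves \emph{arms}. Their number is $m=n'(A-1)\ge\max\{8,nA/9\}$. Let
\[
 d:=L/2-h\ge L/4,\qquad d':=d+4\eps L .
\]
In the MDP $M_0$, each arm leads to $g$ with probability $1/d'$ and stays in its leaf otherwise. The MDP $M_x$ differs from $M_0$ in that arm $x$ leads to $g$ with probability $1/d$.

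We have $v(\{s_0\},s_1)=v(\{s_0\},s_2)=1+1/\nu=L$, so $s_1\in\sS_L$. Once $s_1$ may be used, $s_2$ is reached in $1/(2\nu)+1/2=L/2$ expected steps, and no policy is faster. Hence the whole tree belongs to $\sS_L$. In $M_x$ so does $g$, because $L/2+h+d=L$.

\paragraph{A policy suits at most one arm.}
Say that $\pi$ \emph{suits} $x$ if $T_\pi(s_0,g)\le(1+\eps)L$ in $M_x$. Reaching a leaf takes at least $L/2+h$ expected steps, so such a policy plays arms at most $d+\eps L$ times in expectation before reaching $g$. Let $P$ be the probability that it enters $g$ through $x$. The expected number of plays is $Pd+(1-P)d'$, whence $P\ge3/4$.

Let $x'\ne x$. The runs of $\pi$ in $M_x$ and $M_{x'}$ can be coupled so that each play separates them with probability at most $1/d-1/d'$. They therefore differ with probability at most $d'(1/d-1/d')=4\eps L/d\le16\eps<1/2$. So in $M_{x'}$ the policy enters $g$ through $x$ with probability greater than $1/4$, and it does not suit $x'$.

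\paragraph{Change of measure.}
Let $T:=\lfloor Lm/(2^{16}\eps^2)\rfloor$. Write $\mathbb P_0$ and $\mathbb P_x$ for the laws of the algorithm's run in $M_0$ and $M_x$, cut off after $T$ steps. As $1/d\le4/L\le1/2$ and $1/d-1/d'\le16\eps/d$, each play of $x$ contributes at most
\[
 \frac{(1/d-1/d')^2}{(1/d)(1-1/d)}\le\frac{2048\,\eps^2}{L}
\]
to the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_x$. Under $\mathbb P_0$, the expected numbers of plays of all arms sum to at most $T$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_0$ and $\mathbb P_x$, averaged over $x$, is at most $\sqrt{1024\,\eps^2T/(Lm)}\le1/8$.

Let $E$ be the event that the algorithm stops within $T$ steps. Let $E_x\subseteq E$ be the event that it does so without returning a policy for $g$ that suits $x$. By assumption $\mathbb P_x(E_x)\le1/8$. Since a policy suits at most one arm,
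\[
 \mathbb P_0(E)\le\frac1m+\frac1m\sum_x\mathbb P_0(E_x)\le\frac18+\frac18+\frac18=\frac38 .
\]

\paragraph{Closing the gate.}
Finally, modify $M_0$ by lowering $\nu$ by some $\zeta\in(0,\nu)$ with $2\zeta T\le1/8$. This changes the probability of $E$ by at most $2\zeta T$, so that it is still at most $1/2$. Policies restricted to $\{s_0\}$ now need more than $L$ expected steps to reach $s_1$ or $s_2$, and they cannot reach any further state. Hence $\sS_L=\{s_0\}$. With probability at least $1/2$, the algorithm takes at least
\[
 T+1>\frac{Lm}{2^{16}\eps^2}\ge10^{-6}\,\frac{LnA}{\eps^2}
\]
steps in this MDP. \qed

\end{document}
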